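# A Short Proof of Consistency for the Disentangled Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The Disentangled Information Bottleneck (DisenIB) of Pan, Niu, Zhang and Zhang compresses a source by separating its label-relevant part from the rest. Their main theorem says that near-minimizers of the DisenIB objective keep almost all label information and almost nothing else. In this paper, we prove the theorem with one explicit pair of encoders and one application of the chain rule. The proof needs no auxiliary lemma and establishes the minimum value of the objective, which the original argument leaves unjustified. It also improves the tolerance from $\delta=\epsilon/15$ to the optimal $\delta=\epsilon/2$. Independently, we give a short proof of their trade-off theorem for positive multipliers and show that it fails at multiplier zero.

## 1 Introduction

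A good representation retains what a task needs and discards the remainder. The *Information Bottleneck* (IB) method (Tishby, Pereira, and Bialek 1999) expresses both requirements through Mutual Information (MI). A source $X$ with target $Y$ is encoded into a variable $T$, and the encoder $q(T|X)$ is commonly chosen to minimize the *IB Lagrangian*

$$\mathcal L_{\rm IB}[q;\beta]=-I(T;Y)+\beta I(X;T).\tag{1}$$

Pan et al. (2021) proposed DisenIB, which has a second representation $S$ and no multiplier. Their main result (their Theorem 2) is that minimizing it drives both $I(X;T)$ and $I(T;Y)$ to $H(Y)$.

The published proof has two drawbacks. 1) It is indirect. An auxiliary identity is applied to three Markov chains, and error terms are carried through an argument of nineteen numbered equations. 2) It finds the minimum of the objective by optimizing its three terms separately. The terms share encoders, so this step requires a justification, and none is given.

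Our observation is that expanding $I(S,Y,X;T)$ in the order $S,Y,X$ bounds $I(X;T)$ directly by the terms of the objective. This paper makes three contributions:

- We prove the consistency theorem in full, using a single chain of inequalities and an explicit minimizer.
- We obtain the best possible constant in that theorem.
- As a separate matter, we shorten the proof of the accompanying trade-off theorem and delimit where it holds.

Section 2 states the results, keeping the theorem numbers of Pan et al. Section 3 discusses earlier work, and Section 4 gives examples. Complete proofs are in the supplementary material, where Section S1.2 proves the main theorem and can be read first.

## 2 Methodology

In this section, we state the trade-off theorem, recall the consistency property, and then present the main theorem.

Throughout, $X$ and $Y$ are discrete with finite entropies and joint distribution $p$. Values of probability zero are discarded, and logarithms are natural. Representations may be discrete or continuous (any standard Borel space is allowed), and they are drawn according to $p(x,y)\,q(s|x)\,q(t|x)$. Minima are taken over all encoders.

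We use only textbook properties of MI (Polyanskiy and Wu 2025): nonnegativity, the chain rule, the data processing inequality (DPI), and $I(A;B|C)\leqslant H(A|C)\leqslant H(A)$ for discrete $A$. By the DPI, every MI term in the objectives is at most $H(X)$, hence finite.

### 2.1 The IB Lagrangian Trade-off

Call an encoder *regular* if the distributions $q(T|x)$ all have the same null sets. Pan et al. assume that the Lagrangian is differentiable at its minimizer. That assumption implies regularity (Section S1.3), which is all we need.

**Theorem 1.** *Fix $\beta>0$. For $b$ near $\beta$, let $q_b$ minimize $\mathcal L_{\rm IB}[\,\cdot\,;b]$, and write $C(b)=I_{q_b}(X;T)$ and $P(b)=I_{q_b}(T;Y)$. If $q_\beta$ is regular and $C(\beta)\neq0$, then*

$$\limsup_{b\to\beta}\frac{C(b)-C(\beta)}{b-\beta}<0\quad\text{and}\quad\limsup_{b\to\beta}\frac{P(b)-P(\beta)}{b-\beta}<0.\tag{2}$$

*In particular, $C'(\beta)$ and $P'(\beta)$ are negative whenever they exist.*

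The original statement also admits $\beta=0$, where it is false (Section 4.1). Theorem 1 plays no part in the proof of the main theorem.

### 2.2 Consistency Property

Now suppose, as Pan et al. do, that $Y=f(X)$. *Maximum compression* is the case $I(X;T)=I(T;Y)=H(Y)$. We measure the distance from it by

$$\mathcal E=|I(X;T)-H(Y)|+|I(T;Y)-H(Y)|.\tag{3}$$

**Definition 1** (Pan et al. 2021). A functional $\mathcal L$ with finite global minimum $\mathcal L^*$ is *consistent on maximum compression* if for each $\epsilon>0$ there is $\delta>0$ such that $\mathcal L-\mathcal L^*<\delta$ implies $\mathcal E<\epsilon$.

### 2.3 Disentangled IB

The DisenIB objective is

$$\mathcal L_{\rm DisenIB}=-I(T;Y)-I(X;S,Y)+I(S;T).\tag{4}$$

Information that $T$ holds about $X$ is either shared with $S$, or supplied by the label, or missing from the pair $(S,Y)$. The chain rule makes this precise:

$$I(X;T)\leqslant I(S;T)+H(Y)+H(X|S,Y).\tag{5}$$

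The objective penalizes the first and last terms on the right, which leads to the main theorem (proved in Section S1.2).

**Theorem 2.** *Let $Y=f(X)$. The minimum of $\mathcal L_{\rm DisenIB}$ is attained and equals $-H(X)-H(Y)$. Every pair of encoders satisfies*

$$\mathcal E\leqslant2\left(\mathcal L_{\rm DisenIB}-\mathcal L^*_{\rm DisenIB}\right).\tag{6}$$

*Hence $\mathcal L_{\rm DisenIB}$ is consistent on maximum compression, with $\delta=\epsilon/2$.*

The assumptions on $(X,Y)$ are those of the original proof, and Definition 1 forces both of them. If $X$ is not discrete with finite entropy, then $I(X;X)=\infty$, so $S=X$ with constant $T$ makes the objective $-\infty$. If $Y$ is not a function of $X$, then $\mathcal E\geqslant H(Y|X)>0$ for every $T$.

## 3 Relation to Prior Work

In this section, we identify the sources of our ingredients, first for the Lagrangian and then for disentangling.

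### 3.1 Analyses of the IB Lagrangian

Pan et al. prove their trade-off theorem through two lemmas on functional derivatives (their supplementary Eqs. (28)–(66)). Wang et al. (2024, Proposition 2) state the same signs for strictly concave IB curves. We keep the standard comparison of minimizers at two multipliers, which Pan et al. also use, and combine it with one bounded multiplicative perturbation. Wu and Fischer (2020) used such perturbations to study IB phase transitions. The deterministic example in Section 4.1 and the idea of randomly erasing the label are due to Kolchinsky, Tracey, and Van Kuyk (2019).

### 3.2 Supervised Disentangling

The only earlier proof of Theorem 2 that we know is that of Pan et al. We retain its splitting of the objective into three nonnegative deficits. Eq. (5) replaces their Lemma 3 and their supplementary Eqs. (13)–(26). Dang et al. (2023) state a similar guarantee for a different objective, with minimality conditional on an assumed bound on the compression term.

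The closest other result is by Achille and Soatto (2018, Proposition 3.1). For deterministic labels, an exactly sufficient $T$, and a suitable nuisance $S$ independent of $Y$, their chain-rule argument gives $I(S;T)=I(X;T)-H(Y)$. Eq. (5) is a one-sided version that holds for arbitrary $S$ and $T$, as a statement about near-minimizers requires.

Our minimizer is the classical interval construction behind the functional representation lemma (El Gamal and Kim 2011, Appendix B). That lemma also appears as the task–nuisance decomposition of Achille and Soatto (2018, Proposition 2.1). We verify the construction directly, so none of these results is assumed.

## 4 Examples

The following examples show that our constant is optimal, that the hypotheses of Theorem 1 are needed, and that the minimum in Theorem 2 requires proof. Whenever $Y=f(X)$ below, we take $H(Y)>0$.

### 4.1 Behavior on the IB Plane

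**The constant 2 is optimal.** Take the $S$ constructed in Section S1.2, which is independent of $Y$ and has $H(X|S,Y)=0$. Let $T$ equal $Y$, except that an independent coin replaces it by an erasure symbol with probability $\alpha$. Then $I(S;T)=0$ and $I(X;T)=I(T;Y)=(1-\alpha)H(Y)$. Therefore

$$\mathcal L_{\rm DisenIB}-\mathcal L^*_{\rm DisenIB}=\alpha H(Y),\qquad\mathcal E=2\alpha H(Y).$$

For $0<\epsilon\leqslant2H(Y)$, the choice $\alpha=\epsilon/(2H(Y))$ rules out every $\delta>\epsilon/2$.

**Theorem 1 needs $\beta>0$.** Let $X$ and $Y$ be independent fair bits. At $\beta=0$ every encoder is optimal, including a binary symmetric channel with crossover probability $1/4$. The Lagrangian is smooth at this encoder, and $I(X;T)>0$. However, $P$ is identically zero, so its derivative is not negative.

**Theorem 1 needs regularity.** For $Y=f(X)$ and $0<\beta<1$,

$$\mathcal L_{\rm IB}+(1-\beta)H(Y)=(1-\beta)H(Y|T)+\beta\,[I(X;T)-I(T;Y)].$$

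Both terms on the right are nonnegative and vanish at $T=Y$. Hence $C(\beta)=P(\beta)=H(Y)$ throughout $(0,1)$. These minimizers are not regular, so Theorem 1 does not prevent the Lagrangian from reaching maximum compression.

### 4.2 Separate and Joint Minimization

Let $Y=f(X)$, and restrict the encoders by requiring $S=X$. Each term of Eq. (4) can still reach its unrestricted optimum: the first at $T=Y$, the second always, and the third at constant $T$. Yet the objective becomes $-H(X)+I(X;T)-I(T;Y)$. A constant $T$ minimizes it and has $\mathcal E=2H(Y)$. Separate attainability of the three optima is therefore not enough for consistency.

## 5 Conclusion

We have shown that the consistency of DisenIB follows from an explicit minimizer and one chain-rule expansion, and that the resulting tolerance $\delta=\epsilon/2$ is optimal. We have also proved the trade-off theorem for regular minimizers at positive multipliers and shown that neither condition can be dropped.

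---

# Supplementary Material

## S1 Proofs

Sections S1.1 and S1.2 prove the two theorems independently of each other. Section S1.3 compares the hypothesis of Theorem 1 with the original one.

### S1.1 Proof of Theorem 1

*Proof.* Write $q=q_\beta$ and take expectations under $q$. For $W\in\{X,Y\}$ let $i_W=\log\frac{q(T|W)}{q(T)}$, which is integrable because $I(W;T)<\infty$. Put

$$Z=i_X-\mathbb E[i_X|X],\qquad g=\mathbf 1\{Z>0\}-\Pr(Z>0|X).$$

Then $g$ is a function of $(X,T)$ with $|g|\leqslant1$ and $\mathbb E[g|X]=0$, and

$$v:=\mathbb E[g\,i_X]=\mathbb E[\max(Z,0)].$$

If $v=0$, then $Z=0$ almost surely. By regularity, each density $q(t|x)/q(t)$ is then constant $q(T)$-almost everywhere, hence equal to $1$. This contradicts $C(\beta)\neq0$, so $v>0$.

For $|\eta|<1$, the encoder $q^\eta(t|x)=(1+\eta g(x,t))\,q(t|x)$ satisfies

$$I_{q^\eta}(W;T)=I_q(W;T)+\eta\,\mathbb E[g\,i_W]+r_W,\tag{S1}$$

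where $r_W=D_{\rm KL}[q^\eta(W,T)\,\|\,q(W,T)]-D_{\rm KL}[q^\eta(T)\,\|\,q(T)]$. The DPI for divergence and $\log(1+u)\leqslant u$ give

$$0\leqslant r_W\leqslant\mathbb E[(1+\eta g)\log(1+\eta g)]\leqslant\eta^2.$$

Since $\eta=0$ minimizes $\mathcal L_{\rm IB}[q^\eta;\beta]$, Eq. (S1) forces $\mathbb E[g\,i_Y]=\beta v$. For $b=\beta+h>0$, the optimality of $q$ and of $q_b$ now gives

$$\mathcal L_{\rm IB}[q;\beta]+hC(b)\leqslant\mathcal L_{\rm IB}[q_b;b]\leqslant\mathcal L_{\rm IB}[q^\eta;b]\leqslant\mathcal L_{\rm IB}[q;\beta]+hC(\beta)+hv\eta+b\eta^2.$$

Write $\Delta C=C(b)-C(\beta)$ and $\Delta P=P(b)-P(\beta)$. For small $h\neq0$, taking $\eta=-hv/(2b)$ yields

$$\frac{\Delta C}{h}\leqslant-\frac{v^2}{4b}.$$

Comparing $q$ with $q_b$ at each of the two multipliers gives $b\,\Delta C\leqslant\Delta P\leqslant\beta\,\Delta C$, so $\Delta P/h\leqslant\min(b,\beta)\,\Delta C/h$. The two upper limits in Eq. (2) are therefore at most $-v^2/(4\beta)$ and $-v^2/4$. $\square$

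### S1.2 Proof of Theorem 2

*Proof.* Define

$$G:=\mathcal L_{\rm DisenIB}+H(X)+H(Y)=H(Y|T)+H(X|S,Y)+I(S;T).\tag{S2}$$

The three terms on the right are nonnegative, and they can vanish together. For each label $y$, cut $[0,1)$ into intervals $J_x$ of lengths $p(x|y)$, one for each $x\in f^{-1}(y)$. Draw $S$ uniformly from $J_X$ and set $T=Y$. Then $(S,Y)$ determines $X$. Given any value of $Y$, the variable $S$ is uniform on $[0,1)$, so $S$ is independent of $T$. Thus $\min G=0$, which means $\mathcal L^*_{\rm DisenIB}=-H(X)-H(Y)$ and $G=\mathcal L_{\rm DisenIB}-\mathcal L^*_{\rm DisenIB}$.

For arbitrary encoders, Eq. (S2), the DPI and the chain rule give

$$\begin{aligned}
H(Y)-G\leqslant I(T;Y)\leqslant I(X;T)&\leqslant I(S,Y,X;T)\\
&=I(S;T)+I(Y;T|S)+I(X;T|S,Y)\\
&\leqslant I(S;T)+H(Y)+H(X|S,Y)\leqslant H(Y)+G.
\end{aligned}$$

Both $I(T;Y)$ and $I(X;T)$ therefore lie within $G$ of $H(Y)$. Hence $\mathcal E\leqslant2G$, and Definition 1 holds with $\delta=\epsilon/2$. $\square$

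After numbering the labels, the minimizer above is real-valued. The proof therefore also applies when $S$ and $T$ must take values in $\mathbb R^K$.

### S1.3 Differentiability and Regularity

The trade-off proof of Pan et al. differentiates $I(X;T)$ along the path $(1-\eta)\,q(t|x)+\eta\,q(t)$ at $\eta=0$. The following lemma shows that Theorem 1 covers their hypothesis for every $\beta>0$.

**Lemma 1.** *If this right derivative is finite, then $q$ is regular.*

*Proof.* Let $\rho=q(t|x)/q(t)$, let $\mu$ be the product measure $p(x)q(t)$, and let $\varphi(u)=u\log u$. The marginal of $T$ is constant along the path, so the MI at $\eta\in[0,1]$ is $I_\eta=\int\varphi((1-\eta)\rho+\eta)\,d\mu$. By convexity, the integrand is at most $(1-\eta)\varphi(\rho)$. Where $\rho=0$, it equals $\eta\log\eta$. Hence, for $\eta>0$,

$$\frac{I_\eta-I_0}{\eta}\leqslant-I_0+\mu\{\rho=0\}\log\eta.$$

A finite limit as $\eta\downarrow0$ forces $\mu\{\rho=0\}=0$. Every $q(T|x)$ then has the same null sets as $q(T)$. $\square$
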